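# Symmetric Coverage Models: Divisors, Nested Patterns, and the Optimal Coverage Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grunbaum and Yaakobi studied the number of random $\ell$-subsets needed to cover $n$ items, and asked how the structure of the admissible subsets affects the lower-order terms of its expectation. We determine how fast a model can be when its symmetries act transitively on the items. For all $n\ge 3\ell$, with $m=n/\ell$, the minimum expected coverage time is $m\,(\log m-\log S+O(1))$, where $S\in[1/\log m,\,3]$ is an explicit function of $\ell$ and the divisors of $n$. The lower bound holds for every transitive group, and the cyclic shifts of a single pattern attain it. This gives, up to $O(m)$, the largest possible saving of such a model over cyclic windows. For prime $n$ we prove an exact statement that also allows draws of different sizes: among independent random shifts of sets of arbitrary prescribed sizes, windows maximize the number of covered items in convex order. This extends Pollard's theorem to any number of sets and answers a question of Kim and Potukuchi.

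## I. Introduction

In a coverage problem, random subsets of $n$ items are drawn until every item has appeared. When the subsets are uniform singletons, this is the coupon collector's problem, whose expectation is $nH_n$. Motivated by shotgun sequencing, Grunbaum and Yaakobi [1] studied draws that are contiguous windows of length $\ell$. They placed the cyclic version of this model in the class $\mathcal U_{n,\ell}$ of hypergraphs whose hyperedges have size $\ell$ and whose vertices have equal degrees.

Write $m=n/\ell$. It is conjectured in [1] that every model in $\mathcal U_{n,\ell}$ needs at least $\lfloor m\rfloor H_{\lfloor m\rfloor}=m\log m+O(m)$ draws in expectation. Long cyclic windows need about $m\log\log m$ more than this. On the other hand, [1, Lemma 3] shows that for $d\mid\ell\mid n$, it can only help to start the windows at multiples of $d$. The study of such sub-leading terms is left there for future work.

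This paper asks how far the window model can be improved while all items are still treated alike. The answer depends on arithmetic. A substantial saving is possible only when $\ell$ equals, or slightly exceeds, a small multiple of a divisor of $n$. For example, let $n$ be a power of two and $\ell\ge\log m$. The entire term $m\log\log m$ can be removed when $\ell=2^b+1$, whereas only $O(m)$ can be saved when $\ell=2^b-1$. When $n$ is prime there is no saving at all, even if the draws have varying sizes.

Section II states the two problems and reviews earlier work on each. Section III develops a metric approach to symmetric models, including a lemma that extracts divisors of $n$ from a model. Section IV solves the first problem up to $O(m)$ for all $n\ge3\ell$. Section V solves the second problem exactly for prime $n$, and can be read independently of Sections III and IV. Section VI lists the remaining questions.

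## II. Definitions, Notations and Problem Statements

We identify $[n]=\{0,\dots,n-1\}$ with $\mathbb Z_n$. A *window* of length $a$ is a set $[x,x+a)=\{x,\dots,x+a-1\}\bmod n$. Logarithms are natural, and $v_+=\max\{v,0\}$. Throughout,
$$m=n/\ell,\qquad L=\log m .$$
The letter $C$ denotes an absolute constant that may change from line to line. All constants in $O(\cdot)$ are absolute.

A *model* $\mathcal H$ is a distribution on the $\ell$-subsets of $[n]$. As in [1], a hypergraph is identified with the uniform distribution on its hyperedges. The coverage time $T_{\mathcal H}$ is the number of independent draws until their union is $[n]$. For cyclic windows it is denoted by $T^{\circlearrowright}_{n,\ell}$. A model is *symmetric* if it is invariant under some transitive group of permutations of $[n]$. Cyclic windows, batch sampling, Hamming balls and patches on a torus are all symmetric.

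**Problem 1. The Symmetric Coverage Problem.** Determine
$$\mathrm{OPT}(n,\ell)=\min\{\mathbb E[T_{\mathcal H}]:\ \mathcal H\text{ is a symmetric model}\}.$$

**Example 1.** Let $n=16$ and $\ell=5$, and draw uniform shifts of $\{0,4,8,12,1\}$. Each draw contains a whole residue class modulo $4$ and one more item. The expected coverage time is therefore at most $4H_4$.

For cyclic windows, an exact formula is given in [1, Theorem 6]. Their continuous analogue has expectation $m(\log m+\log\log m+\gamma+o(1))$ [2], [3]. Berend and Sher [4] showed that batch sampling is not the fastest model for $2\le\ell\le n-2$. Zderzhikov and Shabanov [5] found the fastest model, without a symmetry requirement, when $\ell$ or $n-\ell$ equals $2$ or divides $n$. In particular, they proved that a partition is optimal when $\ell\mid n$, so that $\mathrm{OPT}(n,\ell)=mH_m$ in this case. Falgas-Ravry, Larsson and Markström [6] gave general conditions for fast coverage and for concentration of the coverage time.

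The second problem allows the draws to have different shapes and sizes.

**Problem 2. The Mixed Patterns Coverage Problem.** Fix sizes $a_1,\dots,a_t$. For sets $A_i\subseteq\mathbb Z_n$ with $|A_i|=a_i$, and independent uniform shifts $x_i\in\mathbb Z_n$, let
$$Z(A_1,\dots,A_t)=\Big|\bigcup_{i=1}^t(A_i+x_i)\Big|.$$
Find sets that maximize $\Pr[Z=n]$ and, more generally, $\mathbb E[\varphi(Z)]$ for a convex function $\varphi$.

**Example 2.** Let $n=7$ and $a_1=a_2=3$. For $A_1=A_2=\{0,1,3\}$, the variable $Z$ equals $3$ with probability $1/7$, and equals $5$ otherwise. For two windows, it equals $3,4,5,6$ with probabilities $\frac17,\frac27,\frac27,\frac27$. The means agree, and the second distribution is more spread out.

For prime $n$ and $t=2$, Problem 2 is solved by Pollard's theorem [7]. For larger $t$, maximizing $\Pr[Z=n]$ is equivalent to a Cauchy–Davenport problem for a linear map (see Corollary 3). Herdade, Kim and Kopparty [8] solved that problem when the largest and smallest of the numbers $n-a_i$ sum to at most $n+1$. Kim and Potukuchi [9] asked for a tight bound valid for all sizes, even for $t=3$. A related comparison for a single pattern on a line appears in the theory of spaced seeds [10].

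## III. A General Metric Approach for Symmetric Models

Fix a symmetric model with transitive group $\Gamma$, and let $A$ denote a random draw. Let the draws arrive as a Poisson process of rate $m$, so that each item is hit at rate $1$. If $\tau$ is the time at which coverage occurs, then $\mathbb E[T_{\mathcal H}]=m\,\mathbb E[\tau]$. Define
$$\rho(x,y)=m\Pr[x\in A,\ y\notin A]=1-m\Pr[x,y\in A].$$
This is a $\Gamma$-invariant pseudometric with values in $[0,1]$, and for every $x$,
$$\sum_y\big(1-\rho(x,y)\big)=\ell. \tag{1}$$
Two items $x,y$ are both uncovered at time $s$ with probability $e^{-s(1+\rho(x,y))}$. We begin with the standard second moment bound.

**Lemma 1.** For every item $z$ and every $s\ge0$, it holds that
$$\Pr[\tau\le s]\le\frac1n\sum_y\big(e^{s(1-\rho(z,y))}-1\big)\le\frac{e^s}{m}.$$

*Proof.* If $Y$ counts the uncovered items, then $\Pr[Y=0]\le\operatorname{Var}(Y)/\mathbb E[Y]^2$. This is the first inequality. The second follows from (1), since $e^{sv}-1\le ve^s$ for $v\in[0,1]$. ∎

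Let $B(x,r)=\{y:\rho(x,y)\le r\}$, and let $b(r)$ be the common size of these balls. The *$r$-blocks* are the connected components of the graph that joins items at distance at most $r$. By transitivity they have a common size $d(r)$. Thus
$$b(r)\le d(r),\qquad d(r)\mid d(r')\mid n\quad\text{for } r\le r'.$$

The next lemma says that if a small ball is unusually large, then the draws are close to unions of blocks. It is in the spirit of Kneser's theorem [11], but it does not require $\Gamma$ to be abelian.

**Lemma 2.** Let $r>0$, and suppose that $\lambda=b(r)/(r\ell)\ge1000$. Then there exist $r'\ge r$, an integer $\xi$, and a $\Gamma$-equivariant map $A\mapsto\bar A$ to unions of $r'$-blocks, such that

1. $|A\triangle\bar A|\le8r\ell$ with probability at least $1/2$;
2. whenever $|A\triangle\bar A|\le8r\ell$, we have $|\bar A|=\ell-\xi$;
3. $|\xi|\le r\ell\,(1+200/\lambda)$.

*Proof.* Let $\partial_\sigma$ count the pairs $(x,y)$ with $x\in A$, $y\notin A$ and $\rho(x,y)\le\sigma$. By the definition of $\rho$,
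$$\mathbb E[\partial_\sigma]\le\sigma\ell\,b(\sigma). \tag{2}$$
Put $r_j=3^jr$ and $b_j=b(r_j)$. Let $h\ge0$ be the first index with $b_{h+1}\le6b_h$, and set $r'=r_h$. Then
$$r_j\ell/b_j\le2^{-j}/\lambda\qquad(0\le j\le h).$$
Call $x$ *heavy* if more than half of $B(x,r')$ lies in $A$. Let $\bar A$ be the union of the $r'$-blocks all of whose items are heavy, and let $X=|A\triangle\bar A|$.

If some block contains both heavy and non-heavy items, then two such items are at distance at most $r'$. Their balls give $\partial_{3r'}\ge b_h^2/4$. By (2) and Markov's inequality, this has probability at most $72/\lambda$. If there is no such block, then every item of $A\triangle\bar A$ has at least half of its ball on the opposite side of $A$, and so $2\partial_{r'}\ge Xb_h/2$. Applying (2) again, we obtain
$$\Pr[X>b_h/2]\le72/\lambda+8/\lambda .$$

We now descend to the radius $r$. Let $j\le h$ and $x\in A\triangle\bar A$. The ball $B(x,r_j)$ lies in one $r'$-block, so each of its items outside $A\triangle\bar A$ is on the opposite side of $A$ from $x$. Hence $\partial_{r_j}\ge X(b_j-X)_+$, and
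$$\mathbb E\big[X(1-X/b_j)_+\big]\le r_j\ell. \tag{3}$$
For $1\le j\le h$, this gives
$$\Pr[b_{j-1}/2<X\le b_j/2]\le4r_j\ell/b_{j-1}\le12\cdot2^{1-j}/\lambda .$$
Summing these bounds yields $\Pr[X>b_0/2]\le104/\lambda\le1/4$. The case $j=0$ of (3) gives $\Pr[8r\ell<X\le b_0/2]\le1/4$, which proves the first claim.

Whenever $X\le8r\ell$, the number $|\bar A|$ is a multiple of $d(r')$ within $8r\ell$ of $\ell$. There is only one such multiple, because $d(r')\ge b_0>16r\ell$. Denote it by $\ell-\xi$.

Finally, let $X_0\le8r\ell$ be the least value that $X$ takes with positive probability. Then $|\xi|\le X_0$. Since $x(1-x/b_0)$ increases on $[0,b_0/2]$, inequality (3) gives
$$(1-104/\lambda)(1-8/\lambda)X_0\le r\ell,$$
and the third claim follows. ∎

## IV. Problem 1: The Symmetric Coverage Model

A *chain* is a set $\mathcal D$ of divisors of $n$, each at most $\ell$, that is totally ordered by divisibility. Define
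$$\Sigma(\mathcal D)=\sum_{d\in\mathcal D}\frac d\ell\;m^{-(\ell\bmod d)/\ell},\qquad S=\frac1L+\max_{\mathcal D}\Sigma(\mathcal D).$$
The members of a chain sum to at most $2\ell$. Thus $1/L\le S\le3$ when $m\ge3$.

**Theorem 1.** For all positive integers $n\ge3\ell$, it holds that
$$\mathrm{OPT}(n,\ell)=\frac n\ell\Big(\log\frac n\ell+\log\frac1S+O(1)\Big).$$
The upper bound is attained by a hypergraph in $\mathcal U_{n,\ell}$ that consists of the cyclic shifts of one set.

### A. The Upper Bound: Nested Patterns

The construction combines a whole chain of divisors. Its analysis follows the resistance recursion for percolation on trees [12].

*Proof of the upper bound.* First consider windows. If coverage has not occurred by time $s$, then either nothing was drawn, or some uncovered item immediately follows a drawn window. Therefore
$$\Pr[\tau>s]\le(1+ms)e^{-s}. \tag{4}$$
Integrating from $L+\log L$ gives $\mathbb E[\tau]\le L+\log L+O(1)$. This suffices when $S\le5/L$.

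Suppose that $S>5/L$, and put $\theta=(\log L)/L<1/2$. Take a maximizing chain and delete every $d$ with $\ell\bmod d>\theta\ell$. The deleted terms sum to at most $2/L$, so the remaining chain $\mathcal D$ satisfies $\Sigma(\mathcal D)\ge2S/5$. List $\mathcal D\cup\{1,n\}$ as $1=d_0<\dots<d_g=n$, and write $\xi_i=\ell\bmod d_i$.

A *cell of level $i$* is a coset of the subgroup of $\mathbb Z_n$ of order $d_i$. Order $\mathbb Z_n$ so that every cell occupies consecutive places, and let the pattern consist of the first $\ell$ items. Each shift of the pattern contains exactly $\lfloor\ell/d_i\rfloor$ cells of level $i$. Hence the draws that contain a given cell of level $i$ arrive at rate $1-\xi_i/\ell$.

Fix a time $s$ and a cell of level $i$. Let $q_i$ be the probability that the draws which do not contain this cell fail to cover it. Then $q_0=1$ and $q_g=\Pr[\tau>s]$.

A cell of level $i+1$ consists of $N=d_{i+1}/d_i\ge2$ cells of level $i$. Using only the draws that do not contain the large cell, each small cell fails to be covered with probability
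$$x=e^{-s(\xi_{i+1}-\xi_i)/\ell}\,q_i .$$
By Harris's inequality [13], increasing events of independent variables are positively correlated. Thus $q_{i+1}\le1-(1-x)^N$.

Consider $N$ independent trials with success probability $x$, conditioned on at least one success. The first success has mean index at most $(N+1)/2$, so the mean number of successes satisfies
$$\frac{Nx}{1-(1-x)^N}\ge1+\frac{(N-1)x}{2}.$$
It follows that $1/q_{i+1}\ge1/(Nx)+1/4$. With $w_i=d_ie^{-s\xi_i/\ell}$, this becomes
$$\frac{w_{i+1}}{q_{i+1}}\ge\frac{w_i}{q_i}+\frac{w_{i+1}}4 .$$
Summing over $i$ gives $q_g\le4ne^{-s}/\sum_iw_i$. For $s=L+v$ with $v\ge0$, we have $\sum_iw_i\ge\ell\,\Sigma(\mathcal D)e^{-\theta v}$, and hence
$$\Pr[\tau>L+v]\le\frac{10}{S}\,e^{-(1-\theta)v}.$$
Consequently,
$$\mathbb E[\tau]\le L+\frac{\log(10/S)+1}{1-\theta}=L+\log\frac1S+O(1),$$
where we used $\theta\log(10/S)\le\theta\log(10L)=O(1)$. ∎

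### B. The Lower Bound

Lemma 1 is not sufficient here. If each draw is a block with one item removed, then most of the expected number of uncovered items comes from untouched blocks. Yet the last items to be covered are typically isolated holes. We therefore weight each uncovered item according to the draws that leave a hole at it.

*Proof of the lower bound.* We show that every symmetric model satisfies
$$\Pr[\tau\le s]\le CSe^s/m\qquad\text{for all }s\ge L. \tag{5}$$
Integrating $1-\Pr[\tau\le s]$ up to $L+(\log(1/S))_+$, with Lemma 1 used on $[0,L]$, then gives $\mathbb E[\tau]\ge L+\log(1/S)-C$. For $L<10$, inequality (5) already follows from Lemma 1. So assume $L\ge10$, fix $s\ge L$, and put
$$u=\ell/L,\qquad I=\lceil\log L\rceil .$$
Note that $I+1<L$ and $I/L\le1/2$.

*Step 1: Classifying the scales.* Call $i\in\{1,\dots,I\}$ *thin* if $b(i/L)<1000\,i^2u$. For every other $i$, apply Lemma 2 with $r=i/L$, for which $\lambda\ge1000i$. We obtain a block size $d_i\ge b(i/L)$, a map $A\mapsto\bar A_i$, and an integer $\xi_i\equiv\ell\pmod{d_i}$ with
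$$|\xi_i|\le(i+1)u<\min\{d_i,\ell\}. \tag{6}$$
Call such an $i$ *positive* if $\xi_i\ge0$, and *negative* otherwise. For positive $i$, (6) shows that $\xi_i=\ell\bmod d_i$ and $d_i\le\ell$. The distinct values of $d_i$ at positive scales therefore form a chain $\mathcal D$.

Let $i$ be negative. With probability at least $1/2$, the *hole* $\bar A_i\setminus A$ is nonempty and has size at most $8iu$. Classify these draws by the least $k\ge0$ for which the hole has size at most $2^ku$. Since $\sum_{k\ge0}(k+1)^{-2}<2$, some class $k=k(i)$ has probability at least $1/(4(k+1)^2)$. This class is $\Gamma$-invariant, and $2^{k(i)}\le16i$.

Let $\mathcal K$ be the set of values $k(i)$. For $k\in\mathcal K$, let $i_k$ be the largest negative scale with $k(i_k)=k$. Let $\mathcal F_k$ be the class chosen at that scale, and let $h_k(A)=\bar A_{i_k}\setminus A$. A ball of radius $i_k/L$ lies inside one block, so
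$$B(z,i_k/L)\setminus A\subseteq h_k(A)\qquad\text{for all }z\in h_k(A). \tag{7}$$

*Step 2: Defining the weights.* Independently, give each draw the color $k\in\mathcal K$ with probability $1/(2(k+1)^2)$, and leave it uncolored with the remaining probability. A *$k$-marker* is a draw that arrives by time $s$, has color $k$, and belongs to $\mathcal F_k$. Write the expected number of $k$-markers as $n/\kappa_k$. Then
$$\kappa_k\le8(k+1)^4u\le C2^ku. \tag{8}$$
Define
$$\phi_k(A,z)=\frac{\mathbf 1[z\in h_k(A)]}{|h_k(A)|},\qquad W_k(z)=\kappa_k\sum_{k\text{-markers }A}\phi_k(A,z),$$
and
$$Y=\sum_z\mathbf 1[z\text{ is uncovered at time }s]\prod_{k\in\mathcal K}W_k(z).$$
Let $\mathbb E_k$ denote expectation over one draw conditioned on $\mathcal F_k$. By transitivity, $\mathbb E_k[\phi_k(A,z)]=1/n$, so $\mathbb E[W_k(z)]=1$. Different colors form independent Poisson processes, and $W_k(z)$ depends only on draws that miss $z$. Hence $\mathbb E[Y]=ne^{-s}$.

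*Step 3: The second moment.* Fix $z$, and define
$$\mu_k(y)=n\,\mathbb E_k\big[\phi_k(A,z)\mathbf 1[y\notin A]\big],\qquad \delta_k(y)=n\kappa_k\,\mathbb E_k\big[\phi_k(A,z)\phi_k(A,y)\big].$$
By (7) and the definitions,
$$\mu_k(y)\le1,\qquad\sum_{y\in B(z,i_k/L)}\mu_k(y)\le2^ku,\qquad\sum_y\delta_k(y)=\kappa_k. \tag{9}$$
Conditioning on $z$ and $y$ being uncovered removes the draws that contain either of them, and leaves the other draws unchanged. For a Poisson process with intensity $\nu$, the sums of two functions $f,g$ over its points have expected product $\nu(f)\nu(g)+\nu(fg)$. Thus the conditional mean of $W_k(z)W_k(y)$ is at most $\mu_k(y)+\delta_k(y)$.

Put $F(y)=\prod_{k\in\mathcal K}(\mu_k(y)+\delta_k(y))$. Coverage forces $Y=0$, so Chebyshev's inequality and transitivity give
$$\Pr[\tau\le s]\le\frac1n\sum_y\Big(e^{s(1-\rho(z,y))}F(y)-1\Big). \tag{10}$$

For $k\ge1$, the holes of draws in $\mathcal F_k$ have size greater than $2^{k-1}u$. By (8), $\delta_k(y)\le16(k+1)^42^{-k}$, and therefore $\prod_{k\ge1}(1+\delta_k(y))\le C$. Set $\delta_0=0$ if $0\notin\mathcal K$. We obtain the pointwise bounds
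$$F\le1+C\sum_{k\in\mathcal K}\delta_k,\qquad F\le C(1+\delta_0),\qquad F\le C(\mu_k+\delta_k+\delta_0), \tag{11}$$
the last of which holds for every $k\in\mathcal K$.

*Step 4: Summing over $y$.* Suppose first that $\rho=\rho(z,y)>I/L$. Since $e^{-sI/L}\le1/L$, convexity gives $e^{s(1-\rho)}-1\le2(1-\rho)e^s/L$. By (1), (8), (9) and the first bound in (11), these items contribute to the sum in (10) at most
$$\frac{e^s}{L}\Big(2\ell+C\sum_{k\in\mathcal K}\kappa_k\Big)\le\frac{e^s}{L}(2\ell+CIu)\le Ce^su .$$
The remaining items contribute at most
$$e^s\sum_{i=1}^Ie^{1-i}\,\Phi_i,\qquad\text{where }\ \Phi_i=\sum_{y\in B(z,i/L)}F(y).$$
The second bound in (11) gives $\Phi_i\le Ci^2u$ for thin $i$, and $\Phi_i\le Cd_i$ for positive $i$. For negative $i$, use the third bound with $k=k(i)$. Since $i\le i_k$, (8) and (9) give $\Phi_i\le C2^ku\le Ciu$.

The thin and negative scales thus contribute at most $Ce^su$ in total. By (6), a positive scale with $d_i=d$ satisfies $i\ge L(\ell\bmod d)/\ell-1$. Hence
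$$\sum_{i\text{ positive}}e^{-i}d_i\le C\sum_{d\in\mathcal D}d\,m^{-(\ell\bmod d)/\ell}=C\ell\,\Sigma(\mathcal D).$$
Altogether, the sum in (10) is at most $Ce^s\ell S$, which proves (5). ∎

### C. Comparison with Cyclic Windows

**Corollary 1.** Let $n\ge3\ell$.

1. The largest saving of a symmetric model over cyclic windows is
$$\mathbb E[T^{\circlearrowright}_{n,\ell}]-\mathrm{OPT}(n,\ell)=m\log\big(S\min\{\ell,L\}\big)+O(m).$$
2. If $n$ has no divisor in $(\ell/L,\ell]$, then $\mathrm{OPT}(n,\ell)=m(\log m+\log\log m+O(1))$.
3. If $n$ is a power of two and $\ell\ge L$, then
$$\mathrm{OPT}(n,\ell)=\begin{cases}m\log m+O(m),&\ell=2^b\text{ or }\ell=2^b+1,\\ m\log m+m\log\log m+O(m),&\ell=2^b-1.\end{cases}$$

*Proof.* For windows, two items at cyclic distance $j$ have $\rho=\min\{1,j/\ell\}$. For $s\ge L$, Lemma 1 gives
$$\Pr[\tau\le s]\le\frac{e^s}{n}\Big(1+\frac{2\ell}s\Big)\le\frac{3e^s}{m\min\{\ell,L\}}.$$
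Integrating as after (5) bounds $\mathbb E[\tau]$ from below. Inequality (4) and the union bound $\Pr[\tau>s]\le ne^{-s}$ bound it from above. Together they give $\mathbb E[\tau]=L+\log\min\{\ell,L\}+O(1)$, and the first claim follows.

Under the assumption of the second claim, every chain has $\Sigma(\mathcal D)\le2/L$, so $S\le3/L$.

For the third claim, the chain $\{2^b\}$ gives $S\ge1/(2e)$ when $\ell\in\{2^b,2^b+1\}$. When $\ell=2^b-1$, we have $\ell\bmod2^j=2^j-1$ for $j<b$. Writing $v_j=2^jL/\ell$, we get $\Sigma(\mathcal D)\le(e/L)\sum_jv_je^{-v_j}=O(1/L)$. ∎

## V. Problem 2: The Mixed Patterns Model

In this section $n=p$ is prime. Let $Z^{\circlearrowright}$ denote the variable $Z$ of Problem 2 for windows of lengths $a_1,\dots,a_t$.

**Theorem 2.** Let $p$ be prime, and let $A_1,\dots,A_t\subseteq\mathbb Z_p$ have arbitrary sizes $a_1,\dots,a_t$. For every convex function $\varphi$, it holds that
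$$\mathbb E\big[\varphi(Z(A_1,\dots,A_t))\big]\le\mathbb E\big[\varphi(Z^{\circlearrowright})\big].$$

Both variables have mean $p-p\prod_i(1-a_i/p)$. It therefore suffices to treat $\varphi(v)=(v-w)_+$ for a fixed integer $0\le w\le p$. For a finite-dimensional commutative $\mathbb F_p$-algebra $R$ and $G\in R[z]$, define
$$Q(R,G)=R[z]\big/\big(z^pR[z]+GR[z]+R[z]_{<w}\big),\qquad q(R,G)=\dim_{\mathbb F_p}Q(R,G),$$
where $R[z]_{<w}$ consists of the polynomials of degree less than $w$.

### A. A Bound that Depends Only on the Sizes

The first step passes to top-degree terms. This is the polynomial method of [14], [8], in the form used by Garsia and Procesi [15]. For singletons and $w=p-1$, the resulting quotient is a generalized coinvariant algebra of [16].

**Lemma 3.** With $R_0=\mathbb F_p[x_1,\dots,x_t]/(x_1^p,\dots,x_t^p)$, it holds that
$$p^t\,\mathbb E[(Z-w)_+]\le q\Big(R_0,\ \prod_i(z-x_i)^{a_i}\Big).$$

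*Proof.* Let $G=\prod_i(z-x_i)^{a_i}$ and $\tilde G=\prod_i\prod_{a\in A_i}(z-x_i-a)$. Define $\tilde Q$ in the same way as $Q(R_0,G)$, but with $x_i^p-x_i$, $z^p-z$, $\tilde G$ in place of $x_i^p$, $z^p$, $G$. By the Chinese remainder theorem, $\tilde Q$ is a direct sum over $x\in\mathbb F_p^t$. The summand at $x$ is the space of functions on $\bigcup_i(A_i+x_i)$, modulo polynomials of degree less than $w$. Thus $\dim\tilde Q$ is the left-hand side.

Choose a monomial basis of $Q(R_0,G)$. Every homogeneous polynomial is a combination of basis monomials, monomials of $z$-degree less than $w$, and multiples of $x_i^p,z^p,G$, all of the same total degree. Replacing $x_i^p,z^p,G$ by their counterparts changes only terms of lower total degree. By induction on the degree, the chosen monomials span $\tilde Q$. ∎

**Lemma 4.** Suppose that $\theta,\eta\in R$ and $\hat G\in R[z]$ satisfy $\theta\eta=0$ and $\theta\hat G\in(z^p,G)$. Then $\dim R\le\dim(R/\theta)+\dim(R/\eta)$, and
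$$q(R,G)\le q(R/\theta,G)+q(R/\eta,\hat G).$$

*Proof.* Write $Q=Q(R,G)$. Then $Q/\theta Q=Q(R/\theta,G)$. Multiplication by $\theta$ induces surjections $R/\eta\to\theta R$ and $Q(R/\eta,\hat G)\to\theta Q$. ∎

### B. Windows Attain the Bound

We grow the windows one item at a time, and merge two of them when they meet. A *state* is a pair $(c,r)$ of nonnegative integer vectors of length $t$, with all $c_i\le p$. Write $|c|=\sum_ic_i$. At position $x_i$, the $i$-th window is $[x_i,x_i+c_i+r_i)$, and its *core* is $[x_i,x_i+c_i)$. The state is *balanced* if
$$r_j\ge\max_ir_i-1\qquad\text{whenever }c_j\ge1 .$$
Let $M(c)$ count the placements $x\in\mathbb Z_p^t$ with disjoint cores. Let $N(c,r)$ be the sum, over these placements, of $(v-w)_+$, where $v$ is the size of the union of the windows.

On the algebraic side, put
$$P=\prod_i(z-x_i)^{c_i},\qquad G=\prod_i(z-x_i)^{c_i+r_i}.$$
Let $R_c$ be the quotient of $R_0$ by the coefficients of the remainder of $z^p$ modulo $P$. It is the largest quotient over which $P$ divides $z^p$. Write $q(c,r)=q(R_c,G)$.

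**Lemma 5.** For every balanced state, it holds that $\dim R_c\le M(c)$ and $q(c,r)\le N(c,r)$.

*Proof.* We use induction on $t$ and, for fixed $t$, downward induction on $|c|$. The case $t=0$ is immediate. If $|c|>p$, then $R_c=0$. If $c_i=|c|=p$ for some $i$, then $P=z^p$ over $R_0$, and both claims hold with equality.

In the remaining cases, $|c|\le p$ and every $c_i<p$. Write $z^p=Pf$ in $R_c[z]$. Choose $i$ with $r_i$ maximal, and put
$$J=\{j:c_j\ge1\},\qquad\theta=f(x_i),\qquad\hat G=G/(z-x_i)^{r_i}.$$
Let $\mathbf e_i$ be the $i$-th unit vector. Over any quotient of $R_c$, the polynomial $P\cdot(z-x_i)$ divides $z^p$ exactly when $f(x_i)=0$. Hence
$$R_c/\theta=R_{c+\mathbf e_i}. \tag{12}$$

*Step 1: $\theta\hat G$ belongs to $(z^p,G)$.* If $c=0$, then $\theta=x_i^p=0$. Otherwise, let $\pi=\prod_{j\in J}(z-x_j)$. Differentiating $Pf=z^p$ and cancelling the monic factor $P/\pi$ gives
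$$\pi f'=-f\sum_{j\in J}c_j\frac{\pi}{z-x_j}. \tag{13}$$
Repeatedly differentiating and multiplying by $\pi$ shows that $f$ divides $\pi^kf^{(k)}$ for all $k$. Since $\deg f<p$, Taylor's formula gives
$$\theta\hat G=\sum_{k<p}\frac{1}{k!}f^{(k)}(z)\,(x_i-z)^k\,\hat G .$$
The terms with $k\ge r_i$ are multiples of $G$. For $k<r_i$, balance implies that $P\pi^k$ divides $(x_i-z)^k\hat G$. These terms are therefore multiples of $Pf=z^p$.

*Step 2: The algebraic recursion.* We define an element $\eta$ with $\theta\eta=0$, and a list $\mathcal L$ of balanced states with $t-1$ windows.

If $c_i=0$, take $\eta=P(x_i)$, so that $\theta\eta=x_i^p=0$. Let $\mathcal L$ consist of $|c|$ copies of the state $(c',r')$ obtained by deleting window $i$. The ring $R_c/\eta=R_{c'}[x_i]/(P(x_i))$ is free of rank $|c|$ over $R_{c'}$, and $\hat G$ does not involve $x_i$.

If $c_i\ge1$, take $\eta=\prod_{j\in J\setminus\{i\}}(x_i-x_j)$. Evaluating (13) at $z=x_i$ gives $c_i\theta\eta=0$, and $c_i$ is invertible. For each $j\in J\setminus\{i\}$, put in $\mathcal L$ the state $(c',r')$ obtained by deleting window $i$ and replacing $c_j$ with $c_i+c_j$. Setting $x_i=x_j$ turns $R_c$ and $\hat G$ into the ring and the polynomial of this state. The factors of $\eta$ can be split off one at a time by Lemma 4, with both polynomials equal to $\hat G$.

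In both cases we obtain
$$\dim(R_c/\eta)\le\sum_{\mathcal L}\dim R_{c'},\qquad q(R_c/\eta,\hat G)\le\sum_{\mathcal L}q(c',r'). \tag{14}$$

*Step 3: The combinatorial recursion.* Consider a placement with disjoint cores, and let $y=x_i+c_i$. The placements in which $y$ lies in no core are exactly those counted by $M(c+\mathbf e_i)$. Otherwise, $y$ lies in the core of some $j\ne i$.

If $c_i=0$, there are $|c|$ choices of such a $y$ for each placement of the other windows. Since $r_i\le r_j+1$, window $i$ lies inside window $j$ and can be deleted.

If $c_i\ge1$, then $y=x_j$, because $y-1$ belongs to core $i$. The two cores join into one core of length $c_i+c_j$. Since $r_i\le r_j+c_j$, the rest of window $i$ lies inside window $j$.

These operations give a bijection with the placements of the states in $\mathcal L$, and they preserve the union of the windows. Thus
$$M(c)=M(c+\mathbf e_i)+\sum_{\mathcal L}M(c'), \tag{15}$$
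and, if $r_i\ge1$,
$$N(c,r)=N(c+\mathbf e_i,r-\mathbf e_i)+\sum_{\mathcal L}N(c',r'). \tag{16}$$

*Step 4: Conclusion.* Lemma 4, together with (12), (14), (15) and induction, gives $\dim R_c\le M(c)$. If $r_i\ge1$, then $(c+\mathbf e_i,r-\mathbf e_i)$ is balanced and has the same polynomial $G$. The same argument, with (16), gives $q(c,r)\le N(c,r)$. If $r_i=0$, then $r=0$, and $G=P$ divides $z^p$. In this case
$$q(c,0)=(|c|-w)_+\dim R_c\le(|c|-w)_+M(c)=N(c,0).$$
∎

*Proof of Theorem 2.* The state $(0,a)$, with $a=(a_1,\dots,a_t)$, is balanced. Lemmas 3 and 5 give
$$p^t\,\mathbb E[(Z-w)_+]\le q(0,a)\le N(0,a)=p^t\,\mathbb E[(Z^{\circlearrowright}-w)_+].$$
∎

**Corollary 2.** Let $p$ be prime. Consider any distribution on subsets of $[p]$, possibly of different sizes, that is invariant under a transitive group. Its coverage time stochastically dominates that of uniformly placed windows with the same size distribution. In particular, $\mathrm{OPT}(p,\ell)=\mathbb E[T^{\circlearrowright}_{p,\ell}]$ for all $1\le\ell\le p$.

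*Proof.* By Cauchy's theorem, the group contains a $p$-cycle. After relabeling the items, we may therefore shift each draw uniformly without changing its law. Condition on the first $t$ unshifted draws, and apply Theorem 2 with $\varphi(v)=(v-p+1)_+$. ∎

The last corollary answers the question of [9].

**Corollary 3.** Let $p$ be prime. Among sets $B_1,\dots,B_t\subseteq\mathbb F_p$ of arbitrary prescribed sizes, windows minimize the size of
$$\{(b_1+b_t,\dots,b_{t-1}+b_t):\ b_i\in B_i\}.$$

*Proof.* Let $A_1,\dots,A_t$ be the complements of $B_1,\dots,B_{t-1},-B_t$. A shift vector $x$ fails to cover exactly when
$$-x\in B_1\times\dots\times B_{t-1}\times(-B_t)+\mathbb F_p\cdot(1,\dots,1).$$
The number of such vectors is $p$ times the size in question. Complements and negatives of windows are windows, so Theorem 2 applies. ∎

## VI. Future Work

Theorem 1 leaves an additive uncertainty of order $n/\ell$. For composite $n$, it would be interesting to determine this term and to identify exactly optimal models. We also do not know whether some model invariant under cyclic shifts always attains $\mathrm{OPT}(n,\ell)$ exactly.

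All results here concern seeing each item once. For the double dixie cup task considered in [1], each item must be seen several times. Whether windows remain optimal for this task when $n$ is prime is left open.

## References

[1] Y. Grunbaum and E. Yaakobi, "General coverage models: Structure, monotonicity, and shotgun sequencing," arXiv preprint, Oct. 2025.

[2] L. Flatto and A. G. Konheim, "The random division of an interval and the random covering of a circle," *SIAM Rev.*, vol. 4, 1962.

[3] F. W. Steutel, "Random division of an interval," *Statist. Neerlandica*, vol. 21, 1967.

[4] D. Berend and T. Sher, "On a conjecture on uniform group drawings in the coupon collector problem," arXiv:2509.17201.

[5] N. I. Zderzhikov and D. A. Shabanov, "Extremal distributions for $(a:b)$-cuts in hypergraphs and the coupon collector's problem with group drawings," arXiv:2611.38970.

[6] V. Falgas-Ravry, J. Larsson, and K. Markström, "Speed and concentration of the covering time for structured coupon collectors," *Adv. Appl. Probab.*, vol. 52, 2020.

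[7] J. M. Pollard, "A generalisation of the theorem of Cauchy and Davenport," *J. London Math. Soc.*, vol. 8, 1974.

[8] S. Herdade, J. Kim, and S. Kopparty, "A Cauchy–Davenport theorem for linear maps," arXiv:1508.02100.

[9] J. Kim and A. Potukuchi, "Cauchy–Davenport theorem for linear maps: Simplification and extension," arXiv:1612.09217.

[10] U. Keich, M. Li, B. Ma, and J. Tromp, "On spaced seeds for similarity search," *Discrete Appl. Math.*, vol. 138, 2004.

[11] M. Kneser, "Abschätzung der asymptotischen Dichte von Summenmengen," *Math. Z.*, vol. 58, 1953.

[12] R. Lyons, "Random walks, capacity and percolation on trees," *Ann. Probab.*, vol. 20, 1992.

[13] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.

[14] N. Alon, M. B. Nathanson, and I. Z. Ruzsa, "The polynomial method and restricted sums of congruence classes," *J. Number Theory*, vol. 56, 1996.

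[15] A. M. Garsia and C. Procesi, "On certain graded $S_n$-modules and the $q$-Kostka polynomials," *Adv. Math.*, vol. 94, 1992.

[16] J. Haglund, B. Rhoades, and M. Shimozono, "Ordered set partitions, generalized coinvariant algebras, and the Delta Conjecture," *Adv. Math.*, vol. 329, 2018.
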